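\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf A Short Proof of the Coherent Guaranteed Cost Theorem\\
for Uncertain Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the coherent guaranteed cost theorem of
Xiang, Petersen and Dong for linear quantum systems with a norm bounded
quadratic perturbation of the Hamiltonian, vacuum inputs and finite initial
second moments. The proof consists of a photon number balance and one
congruence of the design inequality. Their results for non-quadratic
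perturbations need one more lemma, under the same conventions on unbounded
operators as in their work. The non-quadratic bounds contain a double
commutator. An example shows that they fail if the published closed formula
for this commutator is used in place of its true value.
\end{abstract}

\section{INTRODUCTION}
A feedback controller for a quantum system has to work with an imperfect model,
and this has led to quantum versions of many robust control methods; e.g., see
\cite{JNP,SPJ,PUJ}. In guaranteed cost control, one asks for a bound on a
quadratic cost which is valid for every admissible model. When the plant is
described by a triple $(S,L,H)$ \cite{JG}, a simple coherent controller is an
extra term in the Hamiltonian $H$.

The paper \cite{PUJ} studies the stability of such plants under perturbations
of $H$. Building on it, Xiang, Petersen and Dong \cite{XPD} obtain a
guaranteed cost controller Hamiltonian from a linear matrix inequality (LMI).
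Their central result, Theorem 3 of \cite{XPD}, concerns quadratic
perturbations. Its proof embeds these in an abstract class defined by a
commutator decomposition, bounds that class by completing a square of
operators, translates the bound back into matrices, and matches it to the LMI
by three Schur complements. It also quotes generator identities from
\cite{PUJ}, where their calculation is omitted. The later papers
\cite{XPD2,XPD3} follow the same route.

In this paper, the quadratic perturbation is never separated from the rest of
the Hamiltonian. Multiplying the LMI on both sides by one matrix, whose last
block contains the uncertainty, gives a Lyapunov inequality for the perturbed
closed loop itself. The balance equation for the photon number then gives the
cost bound. The abstract class, the commutator decomposition, the operator
square and the Schur complements all drop out, and the balance equation is
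proved in a few lines. The whole argument is Section \ref{sec:sys} together
with Section \ref{sec:ctrl}-A.

The general ideas involved are not new. Quadratic Hamiltonian uncertainty is
placed in the drift of a second moment equation in \cite{SPJ}, for a
measurement feedback problem, and congruence is a standard LMI technique
\cite{BEFB}. For non-quadratic perturbations we use a condensed form of an
expansion from \cite{PUJ}, and we state the bounds with the sharper term
$|\mu|\sqrt{\delta_2}$ used in \cite{Pet}.\footnote{The article \cite{XPD4}
also treats the non-quadratic case. Its full text was not available to us, and
our comparisons do not cover it.}

Section \ref{sec:sys} describes the systems and proves the balance equation.
Section \ref{sec:pert} recalls the two classes of perturbations. Sections
\ref{sec:perf} and \ref{sec:ctrl} prove Theorems 1--4, which are numbered as in
\cite{XPD}. Theorems 1 and 3 imply their counterparts as printed. Theorems 2
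and 4 imply theirs when $\mu$ is the double commutator by which it is defined
in \cite{XPD}. Section \ref{sec:ex} shows that they are false with the closed
formula for $\mu$ printed there, and Section \ref{sec:con} concludes.

\section{QUANTUM SYSTEMS}\label{sec:sys}
We write $^*$ for the adjoint of an operator, $^\#$ for the entrywise adjoint
or complex conjugate, and $^\dag$ for $^\#$ followed by transposition. Also,
$\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2i)$. For a vector $a$ of $n$
annihilation operators, let
\[
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\qquad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\]
Then $x^\#=\Sigma x$, and the commutation relations are
\begin{equation}\label{ccr}
[x_j,x_k^*]=J_{jk},\qquad [x_j,x_k]=(J\Sigma)_{jk}.
\end{equation}
If a matrix $\Omega$ satisfies $\Omega\le0$, then $\xi^\dag\Omega\xi\le0$ for
every vector of operators $\xi$, because $-\Omega$ has the form $B^\dag B$.

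Throughout, the system $(S,L,H)$ has the linear coupling
\[
L=\tilde Nx,\qquad \tilde N=\begin{bmatrix}N_1&N_2\end{bmatrix},\qquad
\begin{bmatrix}L\\L^\#\end{bmatrix}=Nx,\qquad
N=\begin{bmatrix}N_1&N_2\\N_2^\#&N_1^\#\end{bmatrix}.
\]
Its inputs are in the vacuum state, so that its generator is
\[
\mathcal G(X)=-i[X,H]+\mathcal L(X),\qquad
\mathcal L(X)=\tfrac12L^\dag[X,L]+\tfrac12[L^\dag,X]L.
\]
The nominal Hamiltonian is $H_1=\frac12x^\dag Mx$ with $M$ Hermitian. For any
Hermitian matrix $D$, we put
\[
F_D=-iJD-\tfrac12JN^\dag JN,\qquad\text{and}\qquad F=F_M.
\]
Let $\mathcal P$ be the set of matrices $P>0$ of the form
$\left[\begin{smallmatrix}P_1&P_2\\P_2^\#&P_1^\#\end{smallmatrix}\right]$, that
is, with $\Sigma P^T\Sigma=P$. With $P\in\mathcal P$ we associate
\begin{equation}\label{V}
V=x^\dag Px,\qquad
\tilde\lambda=\Tr\Big(PJN^\dag\begin{bmatrix}I&0\\0&0\end{bmatrix}NJ\Big)
=\Tr(\tilde NJPJ\tilde N^\dag).
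\end{equation}

All of the results use the following conventions, which are implicit in
\cite{XPD}. The initial state satisfies $\langle x^\dag x\rangle<\infty$;
otherwise even a damped cavity has infinite cost. The generator describes the
Heisenberg evolution in the sense that
\begin{equation}\label{dyn}
\langle V(T)\rangle-\langle V(0)\rangle=\int_0^T\langle\mathcal G(V)(t)\rangle\,dt.
\end{equation}
For quadratic $H$, this is the quantum It\^o formula for a linear quantum
stochastic differential equation; e.g., see \cite{JNP}. For non-quadratic $H$,
it is part of the assumption that the model is well posed.

The cost associated with an operator $W\ge0$ is
\[
\mathcal J=\limsup_{T\to\infty}\frac1T\int_0^T\langle W(t)\rangle\,dt.
\]
As in \cite{JPU}, for a real number $\lambda$,
\begin{equation}\label{diss}
\mathcal G(V)+W\le\lambda\quad\Longrightarrow\quad\mathcal J\le\lambda,
\end{equation}
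since (\ref{dyn}) and $V\ge0$ give
$\int_0^T\langle W(t)\rangle dt\le\lambda T+\langle V(0)\rangle$.

The next lemma is the balance equation. It combines the identities stated in
Lemma 4 of \cite{PUJ}. For controller design, $V$ will be a multiple of
$x^\dag x=2a^\dag a+n$, so that it counts photons.

\begin{lemma}\label{balance}
Let $P\in\mathcal P$. Then $[V,x^\dag]=2x^\dag PJ$. If $H=\frac12x^\dag Dx$
with $D$ Hermitian, then
\begin{equation}\label{bal}
\mathcal G(V)=x^\dag(F_D^\dag P+PF_D)x+\tilde\lambda.
\end{equation}
\end{lemma}

\noindent\emph{Proof:}
By (\ref{ccr}) and the product rule, $[x,V]=JPx+J\Sigma P^Tx^\#=2JPx$. The
first claim is the adjoint of this. Hence
$-i[V,H]=-ix^\dag(PJD-DJP)x$, which is the part of (\ref{bal}) that depends on
$D$. It remains to show that
$\mathcal L(V)=\tilde\lambda-\re(x^\dag N^\dag JNJPx)$.

Put $\ell=\frac12[L,V]=\tilde NJPx$. Then
$\mathcal L(V)=-L^\dag\ell-\ell^\dag L$, and the vector
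$NJPx=\frac12[Nx,V]$ has the blocks $\ell$ and $-\ell^\#$. Also,
$[L_k,\ell_k^*]=(\tilde NJPJ\tilde N^\dag)_{kk}$ by (\ref{ccr}). Therefore
\[
(Nx)^\dag J(NJPx)=L^\dag\ell+\sum_kL_k\ell_k^*
=L^\dag\ell+\ell^\dag L+\tilde\lambda=\tilde\lambda-\mathcal L(V).
\]
Taking real parts completes the proof.\hfill$\Box$

\section{PERTURBATIONS OF THE HAMILTONIAN}\label{sec:pert}
Fix $\gamma>0$ and $\delta_1,\delta_2\ge0$. We keep the names $\mathcal W_2$
and $\mathcal W_4$ from \cite{XPD}. The auxiliary classes $\mathcal W_1$ and
$\mathcal W_3$ of that paper are not needed.

\subsection{Quadratic Hamiltonian Perturbations}
Given a matrix $E$ with $2n$ columns, the class $\mathcal W_2$ consists of the
operators
\begin{equation}\label{W2}
H_2=\tfrac12x^\dag E^\dag\Delta Ex,\qquad
\Delta=\Delta^\dag,\qquad \|\Delta\|\le2/\gamma.
\end{equation}
The block structure imposed on $E$ and $\Delta$ in \cite{XPD} will play no role.

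\subsection{Non-quadratic Hamiltonian Perturbations}
Given a row vector $\tilde E$, let $\zeta=\tilde Ex$ and
$\tilde C=\tilde E^\#\Sigma$. Then $\zeta^*=\tilde Cx$ and
$\zeta=x^\dag\tilde C^\dag$. For coefficients with $S_{kl}=S_{lk}^*$,
$k,l\ge0$, define
\[
H_2=\sum_{k,l}S_{kl}\zeta^k(\zeta^*)^l,\quad
f'=\sum_{k,l}kS_{kl}\zeta^{k-1}(\zeta^*)^l,\quad
f''=\sum_{k,l}k(k-1)S_{kl}\zeta^{k-2}(\zeta^*)^l.
\]
The class $\mathcal W_4$ consists of those $H_2$ for which
\begin{equation}\label{W4}
(f')^*f'\le\gamma^{-2}\zeta\zeta^*+\delta_1,\qquad (f'')^*f''\le\delta_2.
\end{equation}
As in \cite{XPD,PUJ}, it is understood that these series may be manipulated
term by term.

For $P\in\mathcal P$, Lemma \ref{balance} and (\ref{ccr}) give
\begin{equation}\label{mu}
u:=[V,\zeta]=2x^\dag PJ\tilde C^\dag,\qquad
\mu:=[\zeta,[V,\zeta]]=2\tilde EJPJ\Sigma\tilde E^T\in\mathbb C.
\end{equation}

\begin{remark}\label{rem:mu}
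Lemma 2 of \cite{XPD} defines $\mu$ by the same double commutator but,
following \cite{PUJ}, evaluates it as $-\tilde E\Sigma JPJ\tilde E^T$. This
expression is repeated in Theorem 4 of \cite{XPD}. For $P=I/q$, it is $-1/2$
times the true value (\ref{mu}).
\end{remark}

\section{PERFORMANCE ANALYSIS}\label{sec:perf}
In this section $H=H_1+H_2$ and $W=x^\dag Rx$ with $R>0$. The hypothesis in
\cite{XPD} that $F$ is Hurwitz is not used and is omitted.

\subsection{Quadratic Hamiltonian Perturbations}
\begin{theorem}\label{th1}
Suppose that $P\in\mathcal P$ and $\tau>0$ satisfy
\begin{equation}\label{lmi1}
\begin{bmatrix}
F^\dag P+PF+\dfrac{E^\dag E}{\gamma^2\tau^2}+R&2PJE^\dag\\[2mm]
2EJP&-I/\tau^2
\end{bmatrix}<0.
\end{equation}
Then $\mathcal J\le\tilde\lambda$ for every $H_2\in\mathcal W_2$.
\end{theorem}

\noindent\emph{Proof:}
We have $H=\frac12x^\dag Dx$ with $D=M+E^\dag\Delta E$. Multiply (\ref{lmi1})
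on the right by the block column with entries $I$ and $-\frac i2\Delta E$, and
on the left by its adjoint. This gives
\[
F_D^\dag P+PF_D+R+\tau^{-2}E^\dag\big(\gamma^{-2}I-\tfrac14\Delta^2\big)E<0.
\]
The last term is non-negative by (\ref{W2}). So (\ref{bal}) gives
$\mathcal G(V)+W\le\tilde\lambda$, and (\ref{diss}) applies.\hfill$\Box$

\subsection{Non-quadratic Hamiltonian Perturbations}
\begin{theorem}\label{th2}
Suppose that $P\in\mathcal P$ and $\tau>0$ satisfy (\ref{lmi1}) with
$\tilde C$ in place of $E$, and let $\mu$ be given by (\ref{mu}). Then, for
every $H_2\in\mathcal W_4$,
\begin{equation}\label{bound}
\mathcal J\le\tilde\lambda+\frac{\delta_1}{\tau^2}+|\mu|\sqrt{\delta_2}
\le\tilde\lambda+\frac{\delta_1}{\tau^2}+\frac{\mu\mu^*}{4}+\delta_2.
\end{equation}
\end{theorem}

The proof uses the following extension of the balance equation. The expansion
behind it is that of Lemma 3 of \cite{PUJ}.

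\begin{lemma}\label{nonq}
Let $P\in\mathcal P$ and $H=\frac12x^\dag Dx+H_2$, with $D$ Hermitian and
$H_2\in\mathcal W_4$. Then
\begin{equation}\label{bal2}
\mathcal G(V)\le x^\dag(F_D^\dag P+PF_D)x+2\im(uf')
+\tilde\lambda+|\mu|\sqrt{\delta_2}.
\end{equation}
\end{lemma}

\noindent\emph{Proof:}
From $V\zeta=\zeta V+u$ and $\zeta u=u\zeta+\mu$, induction on $k$ gives
$V\zeta^k=\zeta^kV+ku\zeta^{k-1}+\binom k2\mu\zeta^{k-2}$. Thus
\[
VH_2=\sum_{k,l}S_{kl}\zeta^kV(\zeta^*)^l+uf'+\tfrac12\mu f''.
\]
The sum equals its adjoint because $S_{kl}=S_{lk}^*$. Hence
\[
-i[V,H_2]=2\im(VH_2)=2\im(uf')+\im(\mu f'').
\]
The last term is at most $|\mu|\sqrt{\delta_2}$, since
$\|f''\|\le\sqrt{\delta_2}$. Adding (\ref{bal}) gives
(\ref{bal2}).\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{th2}:}
Evaluate the quadratic form of the LMI on the vector of operators with blocks
$x$ and $-if'$. Using (\ref{W4}), we obtain
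\[
x^\dag(F^\dag P+PF)x+2\im(uf')+W
\le\tau^{-2}\big((f')^*f'-\gamma^{-2}\zeta\zeta^*\big)\le\delta_1/\tau^2.
\]
Now (\ref{bal2}) with $D=M$ and (\ref{diss}) give the first inequality in
(\ref{bound}). The second holds because
$(|\mu|/2-\sqrt{\delta_2})^2\ge0$.\hfill$\Box$

\section{COHERENT GUARANTEED COST CONTROLLER DESIGN}\label{sec:ctrl}
We now come to the main result. Fix weights $R>0$ and $\rho>0$. The design
variables are a Hermitian matrix $Y$ and scalars $q>0$ and $\tau>0$. They
determine the controller, the closed loop Hamiltonian and the cost through
\begin{equation}\label{design}
K=Y/q,\qquad H=H_1+H_2+\tfrac12x^\dag Kx,\qquad W=x^\dag(R+\rho K^2)x.
\end{equation}
In this section $V$, $\tilde\lambda$, $u$ and $\mu$ correspond to $P=I/q$. For
a matrix $C$ with $2n$ columns, the design matrix of \cite{XPD} is
\[
\Xi(C)=\begin{bmatrix}
A+4\tau^2JC^\dag CJ&Y&qR^{1/2}&qC^\dag\\
Y&-I/\rho&0&0\\
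qR^{1/2}&0&-I&0\\
qC&0&0&-\gamma^2\tau^2I
\end{bmatrix},
\]
where $A=qF^\dag+qF+iYJ-iJY=q(F_{M+K}^\dag+F_{M+K})$.

For a matrix $Z$ of the same size as $C$, let $U$ be the block column with
entries $I$, $\rho Y$, $qR^{1/2}$, $Z$. Multiplying out gives
\begin{equation}\label{cong}
U^\dag\Xi(C)U=A+q(C^\dag Z+Z^\dag C)+q^2(R+\rho K^2)
+\tau^2\big(4JC^\dag CJ-\gamma^2Z^\dag Z\big).
\end{equation}
The two design theorems correspond to two choices of $Z$.

\subsection{Quadratic Hamiltonian Perturbations}
\begin{theorem}\label{th3}
Suppose that $Y=Y^\dag$, $q>0$ and $\tau>0$ satisfy $\Xi(E)<0$. Then, for
every $H_2\in\mathcal W_2$, the closed loop (\ref{design}) satisfies
\[
\mathcal J\le\tilde\lambda=\Tr(\tilde N\tilde N^\dag)/q.
\]
\end{theorem}

\noindent\emph{Proof:}
We have $H=\frac12x^\dag Dx$ with $D=M+K+E^\dag\Delta E$. In (\ref{cong}),
take $C=E$ and
\[
Z=i\Delta EJ.
\]
Since $Z^\dag E=-iJE^\dag\Delta E=F_D-F_{M+K}$, the first two terms add up to
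$q(F_D^\dag+F_D)$. The last term is
$\tau^2JE^\dag(4I-\gamma^2\Delta^2)EJ$, which is non-negative by (\ref{W2}).
Dropping it and dividing by $q^2$ leaves
\begin{equation}\label{lyap}
F_D^\dag P+PF_D+R+\rho K^2<0.
\end{equation}
So (\ref{bal}) gives $\mathcal G(V)+W\le\tilde\lambda$, and (\ref{diss})
applies.\hfill$\Box$

\begin{remark}
Theorems 1 and 3 of \cite{XPD} state the bound $\tilde\lambda+\delta/\tau^2$
with $\delta\ge0$, which follows at once. The parameter $\delta$ belongs to the
auxiliary class $\mathcal W_1$, and it is already taken to be zero in
\cite{PUJ}. Inequality (\ref{lyap}) also shows that $F_D$ is Hurwitz for every
admissible $\Delta$.
\end{remark}

\subsection{Non-quadratic Hamiltonian Perturbations}
\begin{theorem}\label{th4}
Suppose that $Y=Y^\dag$, $q>0$ and $\tau>0$ satisfy $\Xi(\tilde C)<0$. Then,
for every $H_2\in\mathcal W_4$, the closed loop (\ref{design}) satisfies
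(\ref{bound}) with $\tilde\lambda=\Tr(\tilde N\tilde N^\dag)/q$ and
$\mu=2\tilde E\Sigma\tilde E^T/q$.
\end{theorem}

\noindent\emph{Proof:}
Let $D=M+K$. In (\ref{cong}), take $C=\tilde C$ and
$Z=q\tilde C/(\gamma^2\tau^2)$. Dividing by $q^2$ and evaluating the quadratic
form on $x$ gives
\[
x^\dag(F_D^\dag P+PF_D)x+W+\tau^2uu^*+\frac{\zeta\zeta^*}{\gamma^2\tau^2}\le0.
\]
Here we keep one square from \cite{XPD}. Expanding $X^*X\ge0$ for
$X=\tau u^*+if'/\tau$ and using (\ref{W4}) gives
\[
2\im(uf')\le\tau^2uu^*+\frac{\zeta\zeta^*}{\gamma^2\tau^2}+\frac{\delta_1}{\tau^2}.
\]
By (\ref{bal2}), these two inequalities yield
$\mathcal G(V)+W\le\tilde\lambda+\delta_1/\tau^2+|\mu|\sqrt{\delta_2}$, and
(\ref{diss}) applies.\hfill$\Box$

\section{ILLUSTRATIVE EXAMPLE}\label{sec:ex}
This example shows that the correction in Remark \ref{rem:mu} is necessary. It
is not used in the proofs above. Let $n=1$, $\tau\ge2$, $q=1$, $Y=0$, $S=I$ and
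\[
\zeta=a+2a^*,\qquad H_2=\tfrac i2\big(\zeta^2-(\zeta^*)^2\big),\qquad
H_1=-H_2,\qquad L=3\tau(2a-a^*).
\]
Then $f'=i\zeta$, $f''=i$ and $\zeta^*\zeta=\zeta\zeta^*+3$. Hence
$H_2\in\mathcal W_4$ with $\gamma=1$, $\delta_1=3$ and $\delta_2=1$. The
remaining data are
\[
M=\begin{bmatrix}0&-3i\\3i&0\end{bmatrix},\qquad
F=-\tfrac{27}2\tau^2I-3\Sigma,\qquad
\tilde C=\begin{bmatrix}2&1\end{bmatrix},\qquad
\tilde\lambda=45\tau^2,\qquad \mu=8.
\]
In particular, $F$ is Hurwitz. The only condition on the weight in \cite{XPD}
is $R>0$, and we choose
\[
R=27\tau^2I+6\Sigma-4\tau^2J\tilde C^\dag\tilde CJ
-\tau^{-2}(\tilde C^\dag\tilde C+I).
\]
Since $\|\tilde C\|^2=5$, we have $R\ge(7\tau^2-6-6\tau^{-2})I>0$. The Schur
complement of the last three diagonal blocks in $\Xi(\tilde C)$ is
$-\tau^{-2}I$, so $\Xi(\tilde C)<0$. The LMI of Theorem \ref{th2} with $P=I$
has the same Schur complement, so it holds too.

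The cost can be computed directly. The operator $b=(2a-a^*)/\sqrt3$ satisfies
$[b,b^*]=1$. Its vacuum is a stationary state, because $H=0$ and $L$ is a
multiple of $b$. In this state, $a=(2b+b^*)/\sqrt3$ gives
$\langle a^*a\rangle=1/3$ and $\langle a^2\rangle=2/3$. Therefore
\[
\langle x^\dag x\rangle=\tfrac53,\qquad
\langle x^\dag\Sigma x\rangle=\tfrac43,\qquad
\langle x^\dag J\tilde C^\dag\tilde CJx\rangle=3\langle b^*b\rangle=0,\qquad
\langle x^\dag\tilde C^\dag\tilde Cx\rangle=\tfrac{16}3,
\]
and so
\[
\mathcal J=45\tau^2+8-7\tau^{-2}.
\]
The formula printed in \cite{XPD} gives $\mu=-4$, and hence the bound
$45\tau^2+5+3\tau^{-2}$. This is smaller than $\mathcal J$ for every
$\tau\ge2$. At $\tau=2$, it is $185.75$ while $\mathcal J=186.25$.

The first bound in (\ref{bound}) is $45\tau^2+8+3\tau^{-2}$, which exceeds
$\mathcal J$ by $10\tau^{-2}$. Letting $\tau\to\infty$ shows that the
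coefficient $1$ of $|\mu|\sqrt{\delta_2}$ in (\ref{bound}) cannot be lowered.

\section{CONCLUSION}\label{sec:con}
For quadratic perturbations, the coherent guaranteed cost theorem of
\cite{XPD} follows from the photon number balance and one congruence of the
design LMI. One further expansion gives the non-quadratic results under the
same conventions as in \cite{XPD}, provided that $\mu$ is given its true value
(\ref{mu}).

\end{document}
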